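# The Complexity of Content Selection with User Disengagement

Claude

*Autonomous unpublished manuscript*

## Abstract

An app that selects content trades revenue today against the risk that a dissatisfied user leaves. Calvano, Haghtalab, Vitercik and Zhao compute an optimal policy in $O(k^2)$ time when demand has $k$ breakpoints, revenue falls linearly with the user's experience, and the available content forms an interval. We determine how far this result can be improved in speed and in scope.

First, the complexity of their problem is $\Theta(k\log k)$. We give a faster exact algorithm and a matching lower bound for algebraic computation trees.

Second, the interval is essential. If the app chooses from a finite menu on the same line, computing the optimal payoff to a given precision is PSPACE-complete, even for a deterministic user with a single satisfaction threshold. It is PSPACE-hard to tell whether the optimal app keeps this user forever or loses them after one interaction. Unless $\mathrm{PSPACE}=\Sigma_2^p$, optimal policies cannot even be represented by polynomial-size circuits.

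## 1 Introduction

Calvano, Haghtalab, Vitercik and Zhao [CHVZ24] model a user by one number, their accumulated satisfaction. Each piece of content changes this number and earns revenue. The more satisfied the user, the more likely they are to return.

Their main algorithm concerns a *linear setting*, in which a unit of satisfaction costs a unit of revenue and the app can choose any effect in an interval. Optimal trajectories are then monotone, and a dynamic program finds one in quadratic time. It is tempting to credit this tractability to the one-dimensional state, the monotone demand and the linear trade-off. This paper asks:

> *How quickly can an app plan optimally, and does it matter whether content is divisible?*

We make the following contributions.

**An optimal algorithm for a spectrum of content.** We solve the problem of [CHVZ24] with $O(k\log k)$ arithmetic operations (Theorem 3.1) and prove that $\Omega(k\log k)$ are necessary (Theorem 3.2). The lower bound holds for every discount factor, even when the breakpoints are given in sorted order.

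**Intractability for a menu of content.** We then keep the state, the monotonicity and the linear trade-off, and restrict the app to finitely many points of the interval. Planning becomes PSPACE-complete, already with one breakpoint (Theorem 4.1 and Corollary 4.3). Optimal policies also lose their short descriptions (Corollary 4.4).

This bears on a question left open in [CHVZ24], which asks for a tight characterization of when apps invest in engagement. Any exact criterion that covers menus is PSPACE-hard to evaluate.

**How one threshold can check a long computation.** The reduction has few tools available. Every item can be shown at any time, and more satisfaction never hurts. The threshold can check that the state is large enough, but nothing checks that it is small enough.

We obtain the missing check from discounting. Satisfaction above the threshold is revenue that has not yet been collected, so the app wants to withdraw each deposit promptly and exactly. We nest such deposits at polynomially many scales. Withdrawing all of them on schedule amounts to listing the plays of a winning strategy for a quantified Boolean formula.

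### 1.1 Related work

**Planning with disengagement.** To our knowledge, the quadratic bound of [CHVZ24] is the best previous result for their linear setting, and no computational lower bound was known for their model. In other models of departing users [SJ18, BCL+22], the main difficulty is a hidden user type. Our user is fully known.

**Counter systems.** Fearnley and Jurdziński [FJ15] proved that reachability in bounded one-counter automata is PSPACE-complete. We borrow two of their ideas: listing the plays of a strategy in order, and recording outer variables in low-order digits. Recent preprints prove PSPACE-completeness for a bounded counter with one control state [Pre27a] and for hitting a discounted sum exactly [Pre27b]. All of these problems have two-sided tests, which monotone demand rules out.

Bouyer et al. [BMR+18] minimize the average of a nonnegative counter on a control graph. They show that the one-player problem is NP-hard and in PSPACE. The walks in Section 4 have this objective but no control graph. Replacing many zero tests by one sum of nonnegative values is in the spirit of the controlling counter of Czerwiński and Orlikowski [CO21].

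## 2 Modeling Content Selection

A user starts engaged, in state $0$. At each interaction the app shows content with some *effect* $e$. The state moves from $x$ to $x+e$, and the app earns $a-e$, where $a\ge0$ is a constant.

An engaged user in state $x$ interacts at the next timestep with probability $f(x)$. A disengaged user does so with probability $(1-c)f(x)$, where $c\in[0,1]$ is the friction. The demand function $f$ is a nondecreasing, right-continuous step function with $k$ breakpoints, given in sorted order. The app maximizes expected revenue discounted by $\gamma\in(0,1)$.

This is the linear setting of [CHVZ24]. In their notation, $e=C_E-i$ and $a=C_R+C_E$. We consider two sets of available effects:

- A *spectrum* is an interval $[-K_-,K_+]$ with $0<K_-\le K_+$. This is the case they solve.
- A *menu* is a finite set of integers written in binary. We write $-K_-$ for its smallest element.

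Since effects are deterministic, it suffices to optimize over trajectories $x_0,x_1,\dots$, where $x_t$ is the state after $t$ interactions. By [CHVZ24, Lemma 2.1 and Theorem 2.2], the payoff is

$$J=\sum_{t\ge1}D_{t-1}(a+x_{t-1}-x_t),\qquad D_t=\prod_{i=1}^t g(x_i),\qquad g=\frac{\gamma(1-\gamma c)f}{1-\gamma+\gamma(1-c)f}.\tag{1}$$

The variable discount rate $g$ is nondecreasing, takes values in $[0,\gamma]$, and has the same breakpoints as $f$. Summation by parts gives

$$J=x_0+a\sum_{t\ge0}D_t-\sum_{t\ge1}(D_{t-1}-D_t)\,x_t.\tag{2}$$

## 3 Optimal Content Selection from a Spectrum

Call $0$ and the breakpoints *marks*. A *full step* has effect $K_+$ or $-K_-$. Let $\rho$ bound the number of full steps needed to cross a gap between consecutive marks, moving away from $0$. The $O(k^2)$ bound of [CHVZ24] treats $\rho$ as a constant. We assume $k\ge2$ in this section.

### 3.1 Computing Optimal Policies

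**Theorem 3.1.** *For a spectrum, the optimal payoff and an optimal trajectory can be computed with $O(k\log(k+\rho))$ arithmetic operations and comparisons.*

The trajectory is returned as a list of marks. Between listed marks, every step is full except the first step of a climb or the last step of a fall. After the last mark, the trajectory either stays put or takes full steps down forever.

*Proof.* For an interval $I\ni0$ of allowed effects, the optimal payoff from state $x$ satisfies

$$V(x)=a+x+\max_{y\in x+I}W(y),\qquad W(y)=g(y)V(y)-y.$$

Value iteration from $0$ preserves nonnegativity and upper semicontinuity, and it converges uniformly. So the maximum is attained, and there is a smallest maximizer $\nu(x)$.

The map $\nu$ is nondecreasing, by a standard argument [Top98]. If $x<x'$ and $\nu(x')<\nu(x)$, then both maximizers lie in both windows, which contradicts the minimality of $\nu(x)$.

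Iterating $\nu$ therefore gives a monotone optimal trajectory, as in [CHVZ24]. It suffices to solve the *descent* problem $I=[-K_-,0]$ and the *ascent* problem $I=[0,K_+]$, and to take the better answer.

Both solutions keep a sorted list of $O(k)$ objects, with positions and values, in a balanced search tree. Besides insertions, deletions, splits and joins, we need one bulk update: translate the positions in a sublist and apply a map $Z\mapsto\alpha Z+\beta$, with $\alpha\ge0$, to its values. These updates compose, so they can be stored at nodes and pushed down lazily. Each operation costs $O(\log k)$. Counting the full steps across a gap, and iterating an affine map that many times, costs $O(\log(\rho+2))$ by doubling.

**Descent.** We first show that $W$ is nonincreasing on any interval where $g$ is constant. Let $x<x'$ lie in such an interval. Take a descending trajectory from $x'$ and replace each $x_t$ by $\min(x_t,x)$. This preserves feasibility and every $D_t$. By (2), $V(x)-x\ge V(x')-x'$, and hence $W(x)\ge W(x')$.

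We process the marks $s\le0$ in increasing order. On reaching $s$, we hold the nonincreasing, piecewise linear function

$$G(z)=\sup_{z\le y<s}W(y),\qquad z\in[s-K_-,s),$$

stored as the linear pieces of $Z(z)=G(z)+z$. Below the lowest mark, $g$ is a constant $g_0$ and $V=(a+K_-)/(1-g_0)$. So $Z$ starts with one piece. At the mark $s$ we do three things.

1. Compute $V(s)=\max\{a/(1-g(s)),\ a+s+G(s-K_-)\}$. The two terms correspond to staying and moving.
2. Replace $G$ by $\max(G,W(s))$. This overwrites a suffix, which we find by deleting pieces from the right.
3. If there is a next mark $s'\le0$, extend $G$ to $[s,s')$ by $G=W$, and keep only the window $[s'-K_-,s')$.

Because $W$ is nonincreasing on $[s,s')$, step 3 restores the invariant. For the same reason, $V(x)=a+x+G(x-K_-)$ on $[s,s')$, which gives

$$Z(x)=g(s)\bigl(a+K_-+Z(x-K_-)\bigr).$$

Thus each point of the old window moves up by a multiple of $K_-$, and its value undergoes the corresponding iterate of one affine map. At most two multiples occur. Step 3 is therefore one split, two bulk updates and one join.

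Each mark creates $O(1)$ pieces, so there are $O(k)$ deletions in total. Each piece remembers the mark, if any, whose step 2 created it. The piece used in step 1 then names the next mark of the trajectory.

**Ascent.** Suppose that $y=\nu(x)>x\ge0$ is not a mark. We claim that $\nu(y)=y+K_+$. Otherwise, a slightly smaller $y'>x$ has $g(y')=g(y)$ and can still reach $\nu(y)$. Then $V(y')\ge V(y)-(y-y')$, so $W(y')>W(y)$, a contradiction.

At and above the largest mark, $\nu(x)=x$. Hence a trajectory that leaves a mark takes one arbitrary step and then full steps until it meets another mark.

Accordingly, each mark $b$ generates *candidates* $(y,Z)$. The first is $(b,g(b)V(b))$, and the successor of $(y,Z)$ is

$$\bigl(y-K_+,\ g(y-K_+)(a-K_++Z)\bigr).$$

Every candidate satisfies $Z-y\le W(y)$. Equality holds when the $\nu$-trajectory from $y$ reaches $b$ by full steps.

We process the marks $s\ge0$ in decreasing order. After processing $s$, we hold at most one candidate from each processed mark, at distinct positions in $[s,s+K_+)$. At the next mark $s'$ we do the following. The list is initially empty.

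1. Advance every candidate into $(s',s'+K_+]$. All new positions lie in $(s',s)$, where $g$ is constant. So this is again one split, two bulk updates and one join.
2. While two consecutive candidates with $y<y'$ satisfy $Z'-y'\le Z-y$, delete the upper one.
3. Set $V(s')$ to the larger of $a/(1-g(s'))$ and $a+s'+Z-y$, where $(y,Z)$ is the highest remaining candidate, if there is one.
4. Delete the candidate at $s'+K_+$, if any, and insert $(s',g(s')V(s'))$.

After step 2, $Z-y$ increases along the list, so step 3 uses the best candidate held. We check that no needed candidate is deleted.

Let $x\le s'$ be a mark whose $\nu$-trajectory next meets a mark at $b>s'$. This trajectory contains a point $y'\in(s',s'+K_+]$ whose predecessor $p$ is at most $s'$. The candidate of $b$ at $y'$ has $Z'-y'=W(y')$.

- If step 2 deleted it, some $y\in(s',y')$ would have $W(y)\ge W(y')$. This contradicts $y'=\nu(p)$.
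- If step 4 deletes it, then $p=s'$ is a mark. So $x=s'$, and the candidate has already been used.

Thus all values $V(s')$ are correct, and the winning candidate names the next mark.

To implement step 2, store in each subtree the minimum of $(Z'-Z)/(y'-y)$ over consecutive pairs. A bulk update multiplies this minimum by $\alpha$, and a deletion is due exactly when the minimum is at most $1$. There are at most $k+1$ deletions in total, so the claimed bound follows. ∎

### 3.2 A Matching Lower Bound

**Theorem 3.2.** *For every $\gamma\in(0,1)$, any algebraic computation tree that computes the optimal payoff for a spectrum with $k$ sorted breakpoints has depth $\Omega(k\log k)$. This holds even when $\rho\le2$.*

*Proof.* We use Ben-Or's theorem [Ben83]: deciding membership in a subset of $\mathbb R^k$ with $N$ connected components requires depth $\Omega(\log N-k)$.

Take $c=1$, so that $g=\gamma f$. Let $K_+=k+1$ and $K_-=1/(8k)$. Given $\varphi\in[1,k]^k$, use the sorted breakpoints $b_j=jK_++\varphi_j$ and set

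$$g(x)=\eta\Bigl(1+\frac1a\sum_{j=1}^k\eta^{-j-1}\,\mathbf 1[x\ge b_j]\Bigr).$$

For $\eta<\gamma/4$ and large $a$, we have $g\le2\eta<\gamma$. So this defines a valid demand function.

A trajectory from $0$ can have $x_t\ge b_j$ only if $t\ge j+1$. Expanding the products $D_t$ to first order in $1/a$ gives

$$a\sum_{t\ge0}D_t=\frac a{1-\eta}+\frac1{1-\eta}\sum_{j=1}^k\ \sum_{t\ge j+1}\eta^{t-j-1}\mathbf 1[x_t\ge b_j]+o(1)\qquad(a\to\infty),$$

uniformly in $\varphi$ and the trajectory. The rest of (1) equals $-x_1+O(\eta k)$. Choose $\eta$ small and then $a$ large, depending only on $k$ and $\gamma$. Then $J-a/(1-\eta)$ is always within $1/(16k)$ of

$$\#\{j:x_{j+1}\ge b_j\}-x_1.$$

For a given $x_1$, full upward steps maximize the count, which becomes $\#\{j:\varphi_j\le x_1\}$. Write $\varphi_{(1)}\le\dots\le\varphi_{(k)}$ for the sorted coordinates and $\delta_j=j-\varphi_{(j)}$. Maximizing over $x_1$ yields $\max\{1/(8k),\delta_1,\dots,\delta_k\}$.

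Let $S$ be the set of $\varphi\in[1,k]^k$ with $\sum_j\delta_j=0$ and optimal payoff below $a/(1-\eta)+1/(4k)$. The first condition just fixes $\sum_j\varphi_j$. So computing the payoff decides $S$ with $O(k)$ further operations.

Every permutation of $(1,\dots,k)$ lies in $S$. On the other hand, suppose $\sum_j\delta_j=0$ and two coordinates are equal. Then $\delta_{j+1}=\delta_j+1$ for some $j$, so either $\delta_{j+1}\ge1/2$ or $\delta_j<-1/2$. In both cases some $\delta_i$ is at least $1/(2k)$, and $\varphi\notin S$.

The order of the coordinates is therefore constant on each component of $S$. Hence $S$ has at least $k!$ components. ∎

On these instances, a trajectory in the format of Theorem 3.1 can be evaluated with $O(k)$ operations. So the bound also applies to finding an optimal trajectory.

## 4 Optimal Content Selection from a Menu

We now consider the *threshold user*, $f(x)=\mathbf 1[x\ge0]$. This user always returns while their state is nonnegative and otherwise leaves for good. For every friction $c$, we have $g=\gamma f$.

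With a spectrum, the app should either hold this user at $0$ or take the largest revenue once and lose them. With a menu, the same decision encodes the truth of a quantified Boolean formula (QBF), which is PSPACE-complete [SM73].

**Theorem 4.1.** *From a QBF $\Phi$, one can compute in polynomial time a menu and rationals $a>0$ and $\gamma\in(0,1)$ with the following properties for the threshold user.*

1. *If $\Phi$ is true, the optimal payoff is at least $a+K_-+\frac14$, and every optimal policy retains the user forever.*
2. *If $\Phi$ is false, the optimal payoff is $a+K_-$, and every optimal policy loses the user at the first interaction.*

### 4.1 From Payoffs to Low Walks

A *walk* is a sequence of nonnegative integers whose increments belong to the menu. By (2), an app that retains the user wants a walk that stays low. The core of the reduction is the following lemma, proved in Appendix A.

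**Lemma 4.2.** *From $\Phi$, one can compute in polynomial time an integer $M\ge1000$ and a menu in $[-3M,3M]$ with effects of both signs. There is a set of finite sequences of effects, called* certificates*, such that:*

*(a) A certificate exists if and only if $\Phi$ is true. In that case there is a walk $0=x_0,\dots,x_T=0$ with $1\le T\le M$ and $\sum_{t=1}^Tx_t=MT$.*

*(b) Every walk $0=x_0,\dots,x_T$ that does not contain a certificate as consecutive steps satisfies $\sum_{t=1}^T(M+1-x_t)\le M$.*

*Proof of Theorem 4.1.* Set

$$H=16M^2,\qquad\gamma=1-1/H,\qquad a=(M+\tfrac12+K_-)(1-\gamma)/\gamma.$$

Suppose that $x_1,\dots,x_T\ge0$ and $x_{T+1}<0$, where $0\le T\le\infty$. Substitute into (2), using $K_-=(1-\gamma)K_-\sum_{t=1}^T\gamma^{t-1}+\gamma^TK_-$. We obtain

$$H(J-a-K_-)=\sum_{t=1}^T\gamma^{t-1}\bigl(M+\tfrac12-x_t\bigr)-H\gamma^T(x_{T+1}+K_-).\tag{3}$$

The last term is absent when $T=\infty$. Otherwise $x_{T+1}+K_-\ge x_T\ge0$. We also use Abel's inequality: if all partial sums of a sequence $(y_t)$ are at most $C\ge0$, then $\sum_t\gamma^{t-1}y_t\le C$.

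**Suppose $\Phi$ is true.** Repeat the walk of Lemma 4.2(a) forever. The partial sums of $x_t-M$ are at most $M^2$, so (3) is at least $H/2-M^2\ge H/4$.

The same sequence of effects is safe from any nonnegative state and earns the same revenue there. An action that loses the user earns at most $a+K_-$ and nothing afterwards. So no optimal policy takes such an action.

**Suppose $\Phi$ is false.** Losing the user at once earns $a+K_-$ at best, and this value is attained. We show that (3) is negative whenever $T\ge1$.

By Lemma 4.2(b) and Abel's inequality, the sum in (3) is at most $M-\frac12\sum_{t=1}^T\gamma^{t-1}$. Also, $\gamma^{4M}\ge1-1/(4M)\ge3/4$. There are three cases.

- If $T\ge4M$, then (3) is at most $M-\frac32M<0$.
- If $T<4M$ and $x_T\ge1$, then (3) is at most $M-\frac34H<0$.
- If $T<4M$ and $x_T=0$, the walk can be repeated arbitrarily often. Lemma 4.2(b) then forces $\sum_{t\le T}x_t\ge T(M+1)$. So (3) is at most $T(M+\frac12)-\gamma^TT(M+1)\le T\bigl(\frac{M+1}{4M}-\frac12\bigr)<0$. ∎

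### 4.2 Computing and Representing Optimal Policies

**Corollary 4.3.** *Given a menu instance and rationals $v$ and $\varepsilon>0$, all in binary, it is PSPACE-complete to distinguish an optimal payoff of at least $v+\varepsilon$ from one of at most $v$. Hardness holds for the threshold user with $\varepsilon=1/4$, even if all content earns positive revenue. If $1/(1-\gamma)$ is polynomially bounded, the problem is in NP.*

*Proof.* Theorem 4.1 gives hardness. For positive revenues, change $a$ to $6M$. Losing the user now earns at most $9M$, while repeating a positive effect earns at least $3MH$. So the user is retained, and $J=aH-(1-\gamma)\sum_t\gamma^{t-1}x_t$. By Lemma 4.2 and Abel's inequality, the optimum is at least $aH-M-\frac1{16}$ if $\Phi$ is true. It is at most $aH-M-\frac{15}{16}$ otherwise.

For membership, let $A\ge1$ bound the absolute revenues, let $H=1/(1-\gamma)$, and assume $\varepsilon\le1$. Interactions after $T=\lceil H\ln(8AH/\varepsilon)\rceil$ contribute at most $\varepsilon/8$ in absolute value.

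Guess $T$ effects one at a time. Store the state exactly. Round $D_t$ and the running payoff to multiples of $\varepsilon/(16AT^2)$, which introduces total error at most $\varepsilon/8$. Accept if the result exceeds $v+\varepsilon/2$.

This uses polynomial space, so Savitch's theorem [Sav70] applies. It uses polynomial time when $H$ is polynomial. ∎

For a spectrum, $O(k)$ numbers describe an optimal trajectory. For a menu, even unlimited preprocessing is unlikely to produce a policy that is quick to run. Recall that a *simple* policy chooses content as a function of the state.

**Corollary 4.4.** *Unless $\mathrm{PSPACE}=\Sigma_2^p$, there is no polynomial $P$ with the following property: for every menu instance of size $s$ with the threshold user, and every $b$, some optimal simple policy is computed on $b$-bit states by a circuit of size $P(s+b)$.*

The proof is in Appendix A.4.

## 5 Discussion

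The quadratic algorithm of [CHVZ24] can be accelerated to $O(k\log k)$ and no further in the algebraic model. It cannot be extended to finite menus unless $\mathrm P=\mathrm{PSPACE}$. Its tractability thus depends on content being divisible.

Our hardness results concern exact or high-precision optimization. In Theorem 4.1, the two outcomes differ completely in engagement, but their payoffs differ little relative to the size of the revenues. The reduction also uses an exponentially patient app, which Corollary 4.3 shows is necessary unless $\mathrm{NP}=\mathrm{PSPACE}$. We have not determined the complexity of exact planning from a menu at a fixed discount factor.

## A Omitted Proofs for Section 4

We prove Lemma 4.2 in three steps. We first encode winning strategies as words built by repeatedly pairing a deposit with an equal withdrawal. We next attach fees to letters so that only correctly paired words are cheap. Finally, we simulate each letter and its fee by three effects.

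### A.1 Words That Spell a Winning Strategy

Let $\Phi=Q_1z_1\cdots Q_nz_n\,\psi$, where $\psi$ is in 3-CNF. Let $j_1>\dots>j_r$ index the universal variables, and put $j_0=n+1$.

Form a list of constraints $C_1,\dots,C_m$, with $m=2^h$. It contains:

- the clauses of $\psi$;
- an always-true constraint $T_{ij}$ on $\{z_i,z_j\}$ for each $i\le j$;
- always-true constraints on no variables, as padding.

A *letter* is a pair $\tau=(p,\sigma)$, where $p\in[m]$ is its *position* and $\sigma$ is a satisfying $0/1$ assignment to the variables of $C_p$. Functions on letters extend to words by summation. Each letter receives $R=h+r$ even integers $d_1(\tau),\dots,d_R(\tau)$, defined as follows.

**Levels $\ell\le h$.** Divide the positions into consecutive blocks of size $2^\ell$, numbered $1,2,\dots$. For each variable that occurs in both halves of a block, choose one position in each half where it occurs to *represent* it. If $p$ lies in block number $\beta$, set

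$$d_\ell(p,\sigma)=\pm\Bigl(2^{n+1}\beta+\sum_{i:\ p\text{ represents }z_i}2^i\sigma(z_i)\Bigr),$$

with sign $+$ in the left half and $-$ in the right half.

**Levels $\ell=h+s$, for $1\le s\le r$.** With $j=j_s$, set

$$d_\ell(p,\sigma)=(1-2\sigma(z_j))\cdot\begin{cases}2&\text{if }C_p=T_{jj},\\ 2^{i+1}\sigma(z_i)&\text{if }C_p=T_{ij}\text{ with }i<j,\end{cases}$$

and set $d_\ell=0$ at all other positions.

Let $\mathcal W_0$ be the set of letters, and define

$$\mathcal W_\ell=\{ww':\ w,w'\in\mathcal W_{\ell-1},\ d_\ell(w)=-d_\ell(w')>0\}.$$

**Lemma A.1.**

1. *For $\ell\le h$, the words of $\mathcal W_\ell$ are exactly those that list consistent letters for the positions of one block of size $2^\ell$, in order. In particular, the words of $\mathcal W_h$ correspond to the satisfying assignments of $\psi$. We call these words* assignments*.*
2. *Each word of $\mathcal W_{h+s}$ consists of $2^s$ assignments that agree on all $z_i$ with $i<j_s$. Given values of these variables occur in such a word if and only if they make the remainder of $\Phi$ true. In particular, $\mathcal W_R\ne\emptyset$ if and only if $\Phi$ is true.*
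3. *If $w\in\mathcal W_{\ell-1}$, then $d_\ell(w)\ne0$, and no two letters of $w$ have values of $d_\ell$ with opposite signs.*

*Proof.* We use induction on the level.

For $\ell\le h$, a word $w\in\mathcal W_{\ell-1}$ covers half of some block $\beta$. Then $d_\ell(w)=\pm(2^{n+\ell}\beta+\sum_i2^iz_i)$, where the sum is over the variables shared by the two halves. This number determines the block, the half and the shared values. So pairing joins exactly the consistent halves of a block.

For $\ell=h+s$ and $j=j_s$, the assignments in $w\in\mathcal W_{\ell-1}$ agree on $z_1,\dots,z_j$. Each of them contributes

$$(1-2z_j)\Bigl(2+\sum_{i<j}2^{i+1}z_i\Bigr)$$

to $d_\ell(w)$. Two words are therefore paired exactly when they agree on $z_1,\dots,z_{j-1}$, the first has $z_j=0$, and the second has $z_j=1$. The variables strictly between $j_s$ and $j_{s-1}$ may be chosen separately in the two words. This is the meaning of $\forall z_j$ followed by those existential quantifiers.

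Part 3 follows from the same formulas. ∎

### A.2 Fees That Enforce the Pairing

For a word $w=\tau_1\cdots\tau_L$, define its *moment* $\mu_\ell(w)=\sum_i\bigl(\frac{L+1}2-i\bigr)d_\ell(\tau_i)$. If $w$ and $w'$ both have length $L$, then

$$\mu_\ell(ww')=\mu_\ell(w)+\mu_\ell(w')+\tfrac L2\bigl(d_\ell(w)-d_\ell(w')\bigr).\tag{4}$$

For level $\ell$, put $L=2^{\ell-1}$ and $L'=\min(L,m)$. For a letter $\tau$ at position $p$, let $p'\in[L']$ be congruent to $p$ modulo $L'$. Define the integer fee

$$q_\ell(\tau)=-\tfrac L2|d_\ell(\tau)|-\bigl(\tfrac{L'+1}2-p'\bigr)d_\ell(\tau),$$

and write $\kappa_\ell(w)=q_\ell(w)+\mu_\ell(w)$.

**Lemma A.2.** *If $w\in\mathcal W_{\ell-1}$, then $\kappa_\ell(w)=-\frac12\,2^{\ell-1}|d_\ell(w)|$. If $w\in\mathcal W_\ell$, then $d_j(w)=\kappa_j(w)=0$ for all $j\le\ell$.*

*Proof.* Let $w\in\mathcal W_{\ell-1}$. The second terms of the fees sum to $-\mu_\ell(w)$. This is immediate if $L\le m$. If $L>m$, all assignments in $w$ have the same value of $d_\ell$. By (4), the moment of $w$ is then the sum of their moments, and the same cancellation holds. By Lemma A.1(3), the first terms sum to $-\frac L2|d_\ell(w)|$.

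For a pair $ww'\in\mathcal W_\ell$, we have $d_\ell(ww')=0$. The last term in (4) equals $L|d_\ell(w)|$, which cancels $\kappa_\ell(w)+\kappa_\ell(w')$. For $j<\ell$, use (4) and induction. ∎

Let $U=4^R\max_{\ell,\tau}(|d_\ell(\tau)|+|q_\ell(\tau)|)$. This bounds the length of every word with at most $2^R$ letters, and it bounds all values $|d_\ell|$ and $|\kappa_\ell|$ of such words. Put $B_\ell=(100U^2)^{R+1-\ell}$ for $1\le\ell\le R+1$, and define

$$e(\tau)=\sum_{\ell=1}^RB_\ell\,d_\ell(\tau),\qquad q(\tau)=\sum_{\ell=1}^RB_\ell\,q_\ell(\tau).$$

A *letter path* is a sequence of nonnegative states in which each move is labeled by a letter $\tau$ and adds $e(\tau)$. A move from $x$ to $y$ *costs* $\frac{x+y}2+q(\tau)-1$. Summing, a word $w$ of length $L$ that leads from $x$ to $y$ costs

$$L\,\frac{x+y}2+\sum_{\ell=1}^RB_\ell\,\kappa_\ell(w)-L.\tag{5}$$

**Lemma A.3.** *A letter path that contains no word of $\mathcal W_R$ as consecutive letters costs at least $-B_1$.*

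*Proof.* We prove the following by downward induction on $\ell$: if such a path is a concatenation of words from $\mathcal W_\ell$, it costs at least $-B_{\ell+1}$. The case $\ell=0$ is the lemma. For $\ell=R$, the path is empty.

Assume the claim for $\ell$, and consider a concatenation of words from $\mathcal W_{\ell-1}$. Write $B=B_\ell$, so that $\sum_{j=\ell+1}^{R+1}B_j\le B/(50U^2)$. Let $w$ be one of these words, leading from $x$ to $y$. By Lemma A.2,

$$|e(w)-Bd_\ell(w)|\le B/(50U).\tag{6}$$

Substitute $\frac{x+y}2=\min(x,y)+\frac12|e(w)|$ into (5). By Lemma A.2 the terms of order $B$ cancel, and we get

$$\mathrm{cost}(w)\ge\min(x,y)-\frac U2\cdot\frac B{50U}-\frac B{50U}\ge\min(x,y)-0.03B.$$

Call a state *low* if it is below $B/2$. Call a word *bad* if neither endpoint is low. A bad word costs at least $0.47B$. Since $d_\ell(w)$ is even and nonzero, (6) gives $|e(w)|>B$. So every other word has exactly one low endpoint.

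In a maximal run of words that are not bad, the endpoints therefore alternate between low and not low. After removing at most one word from each end, the run splits into pairs $ww'$ that start and end low.

For each pair, $e(w)>0$ and $|e(w)+e(w')|<B/2$. By (6), $d_\ell(w)=-d_\ell(w')>0$, so $ww'\in\mathcal W_\ell$. By induction, the whole run costs at least $-B_{\ell+1}-0.06B\ge-0.07B$.

Consecutive runs are separated by a bad word, whose cost covers one run. The total is at least $-0.07B\ge-B_\ell$. ∎

### A.3 Proof of Lemma 4.2

Let $\Gamma$ be the maximum of $B_1$ and all values $|e(\tau)|$ and $|q(\tau)|$. Give the $i$-th letter the *tag* $\theta_\tau=30\Gamma\cdot6^i$, for $i=1,2,\dots$, and put $M=1000\max_\tau\theta_\tau$. The menu has three effects for each letter:

$$2M+\theta_\tau,\qquad-M-2\theta_\tau+e(\tau)+3q(\tau),\qquad-M+\theta_\tau-3q(\tau).$$

In this order, they *spell* $\tau$, and they sum to $e(\tau)$. Every effect is within $M/100$ of $2M$ or of $-M$. There are polynomially many effects, each with polynomially many bits.

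A *certificate* is a sequence of effects that spells a word of $\mathcal W_R$. By Lemma A.1, one exists exactly when $\Phi$ is true.

Define the *excess* of a walk as $\sum_t\bigl(\frac{x_{t-1}+x_t}2-M-1\bigr)$. A triple that spells $\tau$ and leads from $x$ to $y$ passes through $x+2M+\theta_\tau$ and $y+M-\theta_\tau+3q(\tau)$. Its excess is therefore $3\bigl(\frac{x+y}2+q(\tau)-1\bigr)$, three times the cost of the letter.

**Part (a).** Spell a word $w\in\mathcal W_R$, starting from $0$. For each $\ell$, the word $w$ is a concatenation of words from $\mathcal W_\ell$. In each of these, $d_\ell$ sums to zero, and it is nonnegative on the first half and nonpositive on the second. So all prefix sums of every $d_\ell$ are nonnegative.

The states between letters are therefore nonnegative. So are the states inside each triple, by the formulas above. The walk returns to $0$ after $T=3\cdot2^R\le M$ steps. By (5) and Lemma A.2, its excess is $-T$. Hence $\sum_{t=1}^Tx_t=MT$.

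**Part (b).** For a walk from $0$, we have $\sum_tx_t\ge\sum_t\frac{x_{t-1}+x_t}2$. So it suffices to show that a walk without a certificate has excess at least $-M$.

Because all states are nonnegative, a run of $i$ upward steps has excess at least $(0.995i^2-1.001i)M$. A run of $j$ downward steps has excess at least $(0.495j^2-1.001j)M$. Both bounds increase beyond the values shown here:

| Run length | 1 | 2 | 3 |
|---|---|---|---|
| Upward | $-0.006M$ | $1.978M$ | $5.952M$ |
| Downward | $-0.506M$ | $-0.022M$ | $1.452M$ |

Cut the walk into an initial downward run, a sequence of *mountains*, and a final upward run. Any of these three parts may be empty. A mountain of type $(i,j)$ is a maximal run of $i\ge1$ upward steps followed by a maximal run of $j\ge1$ downward steps. The initial and final runs together have excess at least $-0.52M$.

*We claim that every mountain that does not spell a letter has excess at least $3\Gamma$.*

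If $i\ge2$ or $j\ge3$, the table gives excess at least $M$. A mountain of type $(1,1)$ ends at height at least $0.98M$. This raises the bound for its downward step by $0.98M$, giving total excess at least $0.46M$.

It remains to treat type $(1,2)$. Write its effects as $2M+\theta$, $-M-\alpha$ and $-M-\beta$, and let it lead from $x$ to $y$. Since $x+y\ge|y-x|=|\theta-\alpha-\beta|$, its excess is

$$\tfrac32(x+y)+\theta+\beta-3\ \ge\ \tfrac32|\theta-\alpha-\beta|+\theta+\beta-3.$$

The numbers $\alpha$ and $\beta$ lie within $4\Gamma$ of nominal values $\bar\alpha$ and $\bar\beta$. Each nominal value is twice a tag or minus a tag, and it identifies the effect. The excess is thus at least $F-19\Gamma$, where

$$F=\tfrac32|\theta-\bar\alpha-\bar\beta|+\theta+\bar\beta.$$

The number $F$ is a multiple of $30\Gamma$, so it suffices to show that $F>0$. There are three cases.

- If $\bar\beta>-\theta$, then $F>0$ immediately.
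- If $\bar\beta=-\theta$, then $F>0$ unless $\bar\alpha=2\theta$. In that exceptional case the mountain spells a letter.
- Otherwise $\bar\beta=-\theta'$ for a tag $\theta'>\theta$, and $F=\frac32|\theta+\theta'-\bar\alpha|-(\theta'-\theta)$. Distinct tags differ by a factor of at least $6$, so either $\bar\alpha\ge2\theta'$ or $\bar\alpha\le\theta'/3$. These give $F\ge\frac12(\theta'-\theta)$ and $F\ge\frac52\theta$, respectively.

This proves the claim.

A maximal sequence of mountains that do spell letters is a letter path with no word of $\mathcal W_R$. By Lemma A.3, its excess is at least $-3B_1\ge-3\Gamma$. Consecutive such sequences are separated by a mountain with excess at least $3\Gamma$. The total excess is therefore at least $-3\Gamma-0.52M\ge-M$. ∎

### A.4 Proof of Corollary 4.4

The argument is in the style of Karp and Lipton [KL80]. We turn a circuit for an optimal policy into a winning strategy for $\Phi$.

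Let $\Phi$ be true, and consider an optimal simple policy in the instance of Theorem 4.1. It retains the user, and the value of (3) is at least $H/4$.

Suppose its first $HM$ steps contained no certificate. Then Lemma 4.2(b) and Abel's inequality would bound (3) by $M+\gamma^{HM}H(M+\frac12)<H/4$, a contradiction. So the policy spells a word of $\mathcal W_R$ from some state $x$. All states along this word are at most $3HM^2$, so they have polynomially many bits.

Given $x$ and a circuit for the policy, the existential player proceeds through stages $s=r,\dots,0$. At stage $s$, the policy spells a word of $\mathcal W_{h+s}$ from the current state $x$. The player does the following.

1. Run the circuit for $3m$ steps from $x$ to read the word's first assignment $w_0$. Play its values for all remaining variables $z_i$ with $i<j_s$.
2. If $s\ge1$, the opponent now chooses $z_{j_s}$. If it is $0$, keep $x$ and pass to the first half of the word.
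3. If it is $1$, pass to the second half by adding to $x$ the total effect of the first half. By Lemmas A.1 and A.2, this is $2^{s-1}\sum_{\ell=h+s}^RB_\ell\,d_\ell(w_0)$.

By Lemma A.1, the play agrees with every assignment in the current word. So it ends in a satisfying assignment.

This procedure takes polynomial time, and its choices depend only on the opponent's earlier moves. If the circuits in the corollary exist, then $\Phi$ is true exactly when there are a polynomial-size circuit and a state $x$ with polynomially many bits for which the procedure satisfies $\psi$ against all universal choices. This places QBF in $\Sigma_2^p$. ∎
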